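# Efficient Super-Teaching via Residual Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who knows the target model can improve a learner by deleting examples from an i.i.d. training set. Ma et al. (2018) called this super-teaching and asked how the subset can be computed. For ridge and logistic regression they gave a mixed-integer program with no guarantee on accuracy or running time. We determine how accurately these learners can be taught in time polynomial in the sample size $n$ and the dimension $d$. Our teacher sorts the examples by their residuals at the target, and uses smaller residuals to cancel the rounding error left by larger ones. For a broad class of convex losses and $d\ge\log n$, its error is of order $(d/n)Q(d/n)$, where $Q$ is the quantile function of the absolute residual. This gives $(d/n)^2$ for ridge regression, $(d/n)^p$ for $\ell_p$ regression, and $(d/n)^{1+o(1)}$ for logistic regression with noisy labels. If lattice problems are hard in the worst case, no polynomial-time teacher improves these rates by a factor $d^{1/2+\eta}$, for any $\eta>0$. The exponent of $n$ is therefore exact. For logistic regression with separable labels, the same method attains classification error $\exp\{-c\min(n^{1/3},n/d)\}$. When $d\ge n^{2/3}$, this is optimal up to the constant $c$, even with unlimited computation.

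## 1 Introduction

Machine teaching studies how to choose training data so that a given learner arrives at a given model. Often the teacher cannot make up examples and can only select them from an existing pool. This is the case for an instructor who works from a fixed textbook, and for an attacker who can suppress records but cannot forge them. Ma et al. (2018) showed that selection alone is powerful: a subset of an i.i.d. sample can train the learner far better than the whole sample does.

However, a good subset may be hard to find. Ma et al. posed two questions: whether super-teachers exist, and how to compute a teaching set. Their theorems concern two one-dimensional learners. For ridge and logistic regression they used a mixed-integer nonlinear solver, which took tens of minutes at $n=1024$ and $d=2$. They left both the guarantees and the computational bottleneck to future work.

In this study, we answer the computational question for both learners and for other convex losses of a linear predictor. The answer depends on the loss through one statistic, the $d$-th smallest absolute residual. The table lists the resulting rates for Gaussian covariates and $d\ge\log n$, omitting constants. In the first three rows, the full sample has error of order $\sqrt{d/n}$.

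| Learner | Error in polynomial time | Lower bound |
|---|---|---|
| Ridge regression | $(d/n)^2$ | within $d^{1/2+\eta}$, from lattices |
| $\ell_p$ regression, $p\ge2$ | $(d/n)^p$ | within $d^{1/2+\eta}$, from lattices |
| Logistic, noisy labels | $(d/n)^{1+o(1)}$ | within $d^{1/2+\eta}$, from lattices |
| Logistic, separable labels (classification error) | $e^{-c\min(n^{1/3},\,n/d)}$ | $e^{-Cn/d}$, unconditional |

Section 2 reviews earlier work and defines our teachers. Sections 3 and 4 treat noisy responses and separable labels. Section 5 gives the computational lower bound and an application to data retention, and Section 6 concludes. All proofs are in the supplementary material.

## 2 Super-Teaching under a Time Constraint

### 2.1 Overview of Machine Teaching and Vector Balancing

Liu and Zhu (2016) characterized the teaching of linear learners when examples can be synthesized. For selection from a random pool, Ma et al. (2018) proved that the best $k$ examples teach a univariate Gaussian mean with error about $n^{-k}$. Barak-Pelleg and Berend (2026) extended this to more distributions and subset sizes. Searching over small subsets is efficient in fixed dimension, but not when $d$ grows.

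Teaching is also a vector balancing problem. Rounding a vertex of a linear program balances vectors with an error that does not grow with their number (Beck and Fiala, 1981; Bárány and Grinberg, 1981). For scalars, processing the items from largest to smallest leaves an error governed by the smallest ones (Frenk and Rinnooy Kan, 1986). Our teacher combines these two devices. Its analysis ranks observations by absolute residual and treats their covariates as concomitants of the order statistics. Wang, Wang and Chen (2025) use this technique to screen contaminated data, and the conditional independence behind it is due to Bhattacharya (1974).

On the negative side, Vafa and Vaikuntanathan (2025) reduced worst-case lattice problems to balancing i.i.d. Gaussian vectors. We use their method of lifting a uniform instance to a Gaussian one by discrete Gaussian sampling. In regression the vectors have very different scales, and this changes the attainable exponent. We therefore give each example its own sampling width, and hide the instance in a subspace that avoids the smallest residuals.

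### 2.2 Problem Setup & General Form of the Teachers

We write $\|\cdot\|$ for the Euclidean and operator norms, assume $n\ge3$, and set $D=d+\log n$. As usual, real numbers are treated as exact in algorithms and reductions. Polynomial time means polynomial in both $n$ and $d$.

The examples $(x_i,y_i)$, $1\le i\le n$, are i.i.d. copies of $(x,y)$ with $x\in\mathbb R^d$, and $X$ is the design matrix. The loss $\ell(a,y)$ is convex and differentiable in $a$, and $\lambda\ge0$. Given $S\subseteq\{1,\dots,n\}$, the learner minimizes
$$F_S(\beta)=\sum_{i\in S}\ell(x_i^\top\beta,y_i)+\frac\lambda2\|\beta\|^2 .$$
The teacher knows a target $\theta$, fixed before the sample is drawn, and chooses $S$. Examples cannot be altered, repeated or weighted. The error $\operatorname{err}(S)$ is the largest distance from $\theta$ to a minimizer of $F_S$. It is infinite if there is no minimizer.

Define the *residual* $r_i=-\ell'(x_i^\top\theta,y_i)$ and put $g_i=r_ix_i$. For $w\in[0,1]^n$, define the *imbalance*
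$$\Delta(w)=\lambda\theta-\sum_{i=1}^n w_ig_i .$$
If $w$ is the indicator of $S$, then $\Delta(w)=\nabla F_S(\theta)$. All our teachers have the following form.

> **Algorithm 1 (Cascade).** The input consists of disjoint index sets $I_1,\dots,I_J$, called *shells*, invertible matrices $A_1,\dots,A_J$, and weights $w$ that are 0 or 1 outside the shells.
>
> For $j=1,\dots,J$:
> 1. Keeping all other weights fixed, move the weights on $I_j$ to a vertex of the polytope $\{w_{I_j}\in[0,1]^{I_j}:\Delta(w)=0\}$. Report failure if it is empty.
> 2. Round the fractional weights on $I_j$ one at a time, each to whichever of 0 and 1 gives the smaller $\|A_j\Delta(w)\|$.
>
> Return $S=\{i:w_i=1\}$.

The algorithm solves at most $n$ linear programs. Its output is controlled by a deterministic statement.

**Proposition 1.** *Suppose that the first linear program is feasible, that the initial weights equal $1/2$ on $I_2,\dots,I_J$, and that $\|A_jg_i\|\le M$ for all $j$ and $i\in I_j$. Suppose also that*
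$$\sum_{i\in I_j}|u^\top A_jg_i|\ \ge\ \sqrt d\,M\,\|A_jA_{j-1}^{-1}\|\qquad\text{for all }j\ge2\text{ and unit vectors }u.\tag{1}$$
*Then Algorithm 1 does not fail, and $\|A_J\nabla F_S(\theta)\|\le\sqrt d\,M/2$.*

### 2.3 Selection Strategies

An informal comparison for least squares explains the design. The error is roughly the gradient at $\theta$ divided by the curvature of $F_S$.

Keeping about $2d$ examples with the smallest residuals gives a gradient of order $d^2/n$, but curvature only of order $d$. Rounding one linear program over a constant fraction of the sample gives curvature of order $n$, but a gradient of order $d$. Both strategies have error of order $d/n$.

The cascade has the small gradient of the first strategy and the large curvature of the second. It keeps many examples, yet only the rounding error of the last shell survives.

## 3 Teaching with Noisy Responses

### 3.1 Residual Sorting and the Resulting Teacher

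The teacher uses constants $K$, $\gamma$ and $C_0$. Split the sample into three parts of size $N=\lfloor n/3\rfloor$ and let $b=\lceil C_0D\rceil$.

1. Among the first $\lfloor\gamma N\rfloor$ examples of the first part, give weight 1 to those with $|r_i|\le K$. These form the *base*.
2. Let $I_1$ consist of the examples in the second part with $|r_i|\le K$.
3. Sort the third part by increasing $|r_i|$, breaking ties by index. Let $J$ be the largest integer with $2^{J-1}b\le\gamma N$, and put $a_j=2^{J-j}b$. For $2\le j\le J$, let $I_j$ consist of the examples with ranks in $(a_j,2a_j]$, and give them weight $1/2$.

All other weights start at 0. The teacher runs Algorithm 1 with each $A_j$ a multiple of the identity. The multiples do not affect the output.

### 3.2 Theoretical Analysis

Let $r$ be the residual of a generic example, and let $Q(t)=\inf\{z:\mathbb P(|r|\le z)\ge t\}$. The following conditions involve constants $K\ge1$ and $t_0\in(0,1)$, and are required for every unit vector $u$.

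**Assumption 1.** $\mathbb E\exp\{(u^\top x)^2/K^2\}\le2$.

**Assumption 2.** With probability at least $1/K$, all of the following hold: $|r|\le K$, $|u^\top x|\le K$, $r\,u^\top x\ge1/K$, and $\ell(\cdot,y)$ is $(1/K)$-strongly convex within distance $1/K$ of $x^\top\theta$.

**Assumption 3.** We have $1/K\le Q(t_0)\le K$, and $Q(2t)\le KQ(t)$ for $0<2t\le t_0$. Given any value of $|r|$ not exceeding $Q(t_0)$, the conditional probability that $|u^\top x|\ge1/K$ is at least $1/K$.

Assumption 1 is sub-Gaussianity, and it allows discrete covariates. Assumption 2 says that examples pull the fit in every direction and supply curvature. Assumption 3 says that the small residuals leave no large gaps in scale and come with nondegenerate covariates. The target need not be the population minimizer.

**Theorem 1.** *Under Assumptions 1–3, there are constants $\gamma,C_0,C$, depending only on $K$ and $t_0$, with the following property. If $n\ge C(D+\lambda\|\theta\|)$, then with probability at least $1-e^{-D}$ the teacher of Section 3.1 returns a set $S$ with*
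$$\operatorname{err}(S)\le C\,\frac Dn\,Q\!\left(\frac Dn\right).$$

The factor $D/n$ comes from rounding $d$ weights against curvature of order $n$. The factor $Q(D/n)$ is the size of the residuals in the last shell. Losses with the same statistical rate can thus have different teaching rates.

**Corollary 1.** *Let $x\sim N(0,I_d)$. The assumptions of Theorem 1 hold, with constants independent of $d$, in the following cases.*

*(I) Let $y=x^\top\theta^*+\varepsilon$ with independent $\varepsilon\sim N(0,\sigma^2)$, let $\ell(a,y)=|y-a|^p/p$ with $p\ge2$, and let $\|\theta-\theta^*\|\le\sigma$. The constants depend only on $p$ and $\sigma$, and the bound is*
$$\operatorname{err}(S)\le C(D/n)^p.$$

*(II) Let $y\in\{-1,1\}$ with $\mathbb P(y=1\mid x)=1/(1+e^{-x^\top\theta})$ and $\theta\neq0$, and let $\ell(a,y)=\log(1+e^{-ya})$. The constants depend only on $\|\theta\|$. As $n/D\to\infty$, the bound is*
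$$\operatorname{err}(S)\le \frac Dn\exp\Big\{-(1+o(1))\|\theta\|\sqrt{2\log(n/D)}\Big\}.$$

Part (I) with $p=2$ contains the ridge regression problem of Ma et al. (2018).

## 4 Teaching with Separable Labels

We now turn to their logistic regression problem. Here $d\ge2$, $x\sim N(0,I_d)$, and $y=\operatorname{sign}(x^\top\theta^*)$ for a unit vector $\theta^*$. The loss is $\ell(a,y)=\log(1+e^{-ya})$, and $\lambda>0$ is fixed. The classification error of a fit is its angle to $\theta^*$ divided by $\pi$. The teacher may therefore aim at $\theta=s\theta^*$ for any $s>0$, and a large $s$ produces exponentially small residuals.

### 4.1 Margin Levels and the Resulting Teacher

Choose coordinates so that $\theta^*=e_1$, and let $h_i=|x_{i1}|$. Put
$$L=\sqrt{\log\{n/(sD)\}},\qquad J=\lfloor sL\rfloor-1,\qquad b=\lceil C_0D\rceil .$$
For $j\ge1$, define
$$G_j=\{i:j<sh_i\le j+1\},\qquad A_j=e^j\operatorname{diag}(s/j,1,\dots,1),\qquad \kappa_j=\lambda s^2e^j/j .$$
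Note that $A_j\lambda\theta=\kappa_je_1$. Let $j_0$ be the least $j\ge1$ with $\kappa_j\ge C_2b$, where $C_2$ is a constant.

The first shell $I_{j_0}$ is the shortest initial segment of $G_{j_0}$ for which the first coordinate of $\frac12\sum_{i\in I_{j_0}}A_{j_0}g_i$ is at least $\kappa_{j_0}$. For $j_0<j\le J$, the shell $I_j$ consists of the first $b$ members of $G_j$. Weights start at $1/2$ on the shells and at 0 elsewhere. The teacher runs Algorithm 1 on $I_{j_0},\dots,I_J$.

### 4.2 Theoretical Analysis

**Theorem 2.** *There are constants $C_0,C_2,C$, depending only on $\lambda$, for which the following hold.*

*(I) If $C\log n\le s\le C^{-1}\min(n^{1/3},n/D)$, then with probability at least $1-e^{-D}$ the teacher of Section 4.1 returns a set $S$ with*
$$\operatorname{err}(S)\le\exp\Big\{-\frac s2\sqrt{\log\frac n{sD}}\Big\}.$$

*(II) With probability at least $1-(3/4)^n$, no subset has a nonzero fit within angle $4^{-n/(d-1)}$ of $\theta^*$.*

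For large $n$ with $n\ge C^2D\log n$, the largest admissible $s$ gives classification error at most $\exp\{-c\min(n^{1/3},n/D)\}$. If in addition $d\ge n^{2/3}$, the two parts show that the best subset has classification error $\exp\{-\Theta(n/d)\}$, and that this rate is attained in polynomial time.

## 5 Computational Limits & Data Retention

### 5.1 A Lower Bound for All Efficient Teachers

With noisy responses, subsets far better than those of Theorem 1 can exist. A pigeonhole argument shows this for least squares.

**Proposition 2.** *In Corollary 1(I), take $p=2$, $\sigma=1$, $\lambda=0$ and $\theta=\theta^*$. If $n\ge Cd$, then with probability at least $1-Ce^{-n/C}$ some subset has $\operatorname{err}(S)\le Ce^{-n/(16d)}$. Here $C$ is an absolute constant.*

A lower bound matching Theorem 1 must therefore be computational. We base it on the short integer solution (SIS) problem of Ajtai (1996).

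**Assumption 4.** Let $n$, $B$ and a prime $q\ge kB$ be polynomially bounded functions of $k$. Given a uniformly random $W\in\mathbb Z_q^{k\times n}$, no polynomial-size circuit family finds, with non-negligible probability, a nonzero $(z,z')\in\mathbb Z^{n+k}$ such that $Wz\equiv z'\pmod q$ and $\|(z,z')\|\le B$.

This is SIS in Hermite normal form. A uniform $k\times(n+k)$ instance takes this form after multiplication by the inverse of its last $k$ columns, which exists with probability at least $1/4$. For polynomially bounded parameters and prime $q\ge B\,\omega(\sqrt{k\log k})$, SIS is as hard as approximating the shortest independent vectors problem within a factor $B\,\tilde O(\sqrt k)$ on every $k$-dimensional lattice (Gentry, Peikert and Vaikuntanathan, 2008, Proposition 5.7). Assumption 4 thus follows from the worst-case hardness of that problem, for circuits, at all polynomial factors.

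**Theorem 3.** *Fix $K\ge1$ and $\eta\in(0,1/2)$. Consider a sequence of problems with $d\to\infty$, $d\le n\le d^K$, $\lambda\le n$ and $\|\theta\|\ge1/K$. Let $\tau$ be the $\lceil d/4\rceil$-th smallest of $|r_1|,\dots,|r_n|$. Suppose that:*

*(a) $x\sim N(0,I_d)$, the law of $y$ given $x$ depends only on $x^\top\theta$, and $(x^\top\theta,y,r)$ can be sampled in polynomial time;*

*(b) $r\ne0$ almost surely;*

*(c) with probability tending to one, $\tau\le K$, and $\ell''(a,y_i)$ exists and is at most $(\log n)^K$ for all $i$ and all $a$ with $|a-x_i^\top\theta|\le1$.*

*Then under Assumption 4, every randomized polynomial-time teacher satisfies*
$$\mathbb P\Big\{\operatorname{err}(S)\le \frac{d^{1/2-\eta}}{n}\,\tau\Big\}\to0 .$$

The teacher here may know the entire model, and no restriction is placed on its form.

**Corollary 2.** *Consider either case of Corollary 1, with $\theta=\theta^*$ in case (I), and with $\|\theta\|>0$ and $\lambda$ fixed. Let $Cd\le n\le d^K$. Under Assumption 4, for every $\eta>0$, a polynomial-time teacher attains*
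$$\operatorname{err}(S)\le d^{-1/2-\eta}\,\frac dn\,Q\!\left(\frac dn\right)$$
*only with probability tending to zero.*

Taking $n$ to be a large power of $d$ rules out every polynomial-time guarantee of the form $\operatorname{poly}(d)\,n^{-2-c}$ for ridge regression, with $c>0$. The corresponding exponents are $p$ for $\ell_p$ regression and 1 for noisy logistic regression. Corollary 1 attains all three.

Theorem 3 also applies in Section 4 when the target $s\theta^*$ is prescribed. With probability tending to one, $\max_ih_i\le\sqrt{2\log n}$, and hence $\tau\ge\frac12\exp(-s\sqrt{2\log n})$. So in the range of Theorem 2(I), if $(sD)^{1+c}\le n\le d^K$, the best polynomial-time error is $\exp\{-\Theta(s\sqrt{\log n})\}$ under Assumption 4.

### 5.2 Learning with Limited Data Retention

In the model of Immorlica et al. (2024), an algorithm reads $T$ time-stamped examples. Its only state is a subset of the latest $m$. They attain the full-data rate for regression in polynomial time with $m=\operatorname{poly}(d,\log T)$, in a model where the output may be any function of the state. For mean estimation they also give an algorithm that outputs the ordinary estimator on the retained examples, but it takes time exponential in $d$.

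Call a regression algorithm *proper* if its output is the unique least squares fit of the examples retained at time $T$. This is the relevant notion when the retained data are handed to a standard fitting routine.

**Corollary 3.** *Let $x\sim N(0,I_d)$ and $y=x^\top\theta^*+\varepsilon$, with independent $\varepsilon\sim N(0,1)$ and unknown $\|\theta^*\|\le1$. Let $T$ be known, with $d^3\le T\le d^K$ and $d\to\infty$. The goal is error $O(\sqrt{d/T})$ with probability at least $2/3$.*

*(I) A proper polynomial-time algorithm achieves the goal with $m=O(d^{3/4}T^{1/4})$.*

*(II) Under Assumption 4, none achieves it with $m\le d^{1/2-\eta}T^{1/4}$, for any fixed $\eta>0$.*

## 6 Conclusion

The accuracy of efficient super-teaching is governed by the smallest residuals. This determines the polynomial-time exponent of $n$ for ridge, $\ell_p$ and noisy logistic regression under a worst-case lattice assumption. It also explains why separable labels permit much faster rates.

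Two gaps remain. Theorem 1 and Corollary 2 differ by a factor $d^{1/2+\eta}$, so the exponent of $d$ is not determined. Theorem 3 also needs a prescribed target, so it does not bound the classification error of a teacher that chooses $s$ after seeing the data. For that risk, we have proved optimality only when $d\ge n^{2/3}$.

## A Supplementary Material

### A.1 Mathematical Details of Section 2

We repeatedly use the following fact. A compact convex set contains the ball of radius $\rho$ about the origin if its support function is at least $\rho$ on all unit vectors.

**Proof of Proposition 1.** Suppose that the $j$-th linear program is feasible. It has $d$ equality constraints, so a vertex has at most $d$ fractional coordinates.

Let $v=A_j\Delta(w)$ just before a fractional weight $w_i$ is rounded. The two possible new values are $v+w_iA_jg_i$ and $v-(1-w_i)A_jg_i$. Their squared norms, averaged with weights $1-w_i$ and $w_i$, equal
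$$\|v\|^2+w_i(1-w_i)\|A_jg_i\|^2 .$$
The better choice therefore adds at most $M^2/4$ to $\|v\|^2$. Since $v=0$ before rounding begins, stage $j$ ends with $\|A_j\Delta(w)\|\le\sqrt d\,M/2$.

If $j<J$, it follows that $\|A_{j+1}\Delta(w)\|\le\|A_{j+1}A_j^{-1}\|\sqrt d\,M/2$. The set
$$\Big\{\sum_{i\in I_{j+1}}t_iA_{j+1}g_i:\ |t_i|\le\tfrac12\Big\}$$
has support function $\frac12\sum_{i\in I_{j+1}}|u^\top A_{j+1}g_i|$. By (1), it contains $A_{j+1}\Delta(w)$. The corresponding weights $\frac12+t_i$ are feasible for the next program, and induction completes the proof. ∎

### A.2 Mathematical Details of Section 3

#### A.2.1 Lemmas for the proofs

**Lemma S.1.** *Let $Z_1,\dots,Z_m$ be independent, not necessarily identically distributed, and let $\mathcal E$ be a class of sets of VC dimension at most $V$. With probability at least $1-e^{-t}$,*
$$\sup_{E\in\mathcal E}\Big|\sum_{i=1}^m\big(1\{Z_i\in E\}-\mathbb P(Z_i\in E)\big)\Big|\le C\sqrt{m(V+t)},$$
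*where $C$ is an absolute constant.*

This is the VC inequality (Vershynin, 2018, Theorem 8.3.23) combined with the bounded differences inequality. Its proof by symmetrization uses only independence. Every class below is a Boolean combination of a fixed set and at most three halfspaces in at most $2d$ features, so $V=O(d)$.

**Lemma S.2.** *Under Assumption 1, if $n\ge D$, there is $C_1=C_1(K)$ such that each of the bounds $\|X\|\le C_1\sqrt n$ and $\max_i\|x_i\|\le C_1\sqrt D$ fails with probability at most $e^{-3D}$.*

*Proof.* For a unit vector $u$, independence gives $\mathbb E\exp(\|Xu\|^2/K^2)\le2^n$. Markov's inequality and a $1/2$-net of size $5^d$ give
$$\mathbb P(\|X\|>2t)\le5^d2^ne^{-t^2/K^2}.$$
The same argument for single rows gives $\mathbb P(\max_i\|x_i\|>2t)\le2n5^de^{-t^2/K^2}$. ∎

#### A.2.2 Proof of Theorem 1

Take $C_1$ from Lemma S.2. Choose $\gamma\le t_0/2$ such that $C_1K\sqrt\gamma\le1/(16K^2)$. Then take $C_0$ large, and finally $C$ large. In particular, $J\ge2$ and $N\ge n/4$. Let $|r|_{(a)}$ denote the order statistics of the third part, and let $E_u$ be the event in Assumption 2.

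*Step 1: the good event.* We claim that the following hold together with probability at least $1-e^{-D}$.

1. $\|X\|\le C_1\sqrt n$, and $\max_i\|x_i\|\le M:=C_1\sqrt D$.
2. For every unit $u$, at least $\lfloor\gamma N\rfloor/(2K)$ base examples and at least $N/(2K)$ examples of $I_1$ lie in $E_u$.
3. For every integer $a\in[b,\gamma N]$, we have $Q(a/(2N))\le|r|_{(a)}\le Q(2a/N)$.
4. For every $j\ge2$ and unit $u$, at least $a_j/(2K)$ examples of $I_j$ satisfy $|u^\top x_i|\ge1/K$.

Items 1 and 2 follow from Lemmas S.2 and S.1. For item 3, represent $|r_i|$ as $Q(U_i)$ with independent uniform $U_i$. By the Chernoff bound, $U_{(a)}$ lies outside $[a/(2N),2a/N]$ with probability at most $2e^{-a/6}$.

For item 4, condition on all absolute residuals of the third part, assuming that they satisfy item 3. The shells are then fixed, and their absolute residuals are at most $Q(2\gamma)\le Q(t_0)\le K$. The covariates remain independent, each with its conditional law given its own absolute residual. Assumption 3 and Lemma S.1 now give item 4.

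We have used at most $4n$ events. For large $C_0$, each fails with probability at most $e^{-3D}$. Since $4ne^{-3D}\le e^{-D}$, the claim follows. We work on this event from now on.

*Step 2: the first program.* At most $2\gamma N\le\gamma n$ examples outside $I_1$ have nonzero weight, and all of them have $|r_i|\le K$. Hence
$$\Big\|\lambda\theta-\sum_{i\notin I_1}w_ig_i\Big\|\le\lambda\|\theta\|+\|X\|\,K\sqrt{\gamma n}\le\frac n{8K^2}.$$
The set $\{\sum_{i\in I_1}w_ig_i:w_i\in[0,1]\}$ has support function $\sum_{i\in I_1}(u^\top g_i)_+$. By item 2, this is at least $N/(2K^2)\ge n/(8K^2)$. The first program is therefore feasible.

*Step 3: the cascade.* Set $A_1=K^{-1}I_d$ and $A_j=|r|_{(2a_j)}^{-1}I_d$ for $j\ge2$, where $I_d$ denotes the identity. Then $\|A_jg_i\|\le M$ on the $j$-th shell. By item 4, for $j\ge2$,
$$\sum_{i\in I_j}|u^\top g_i|\ge\frac{a_j\,|r|_{(a_j)}}{2K^2}.\tag{S.1}$$

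For $j\ge3$, condition (1) asks that the left side of (S.1) be at least $\sqrt d\,M|r|_{(4a_j)}$. Item 3 and four applications of the doubling condition give
$$|r|_{(4a_j)}\le Q(8a_j/N)\le K^4Q(a_j/(2N))\le K^4|r|_{(a_j)}.$$
Since $a_j\ge b$, condition (1) holds once $C_0\ge2K^6C_1$.

For $j=2$, condition (1) asks for the lower bound $\sqrt d\,MK$, which is at most $C_1KD$. Here $a_2>\gamma N/4$ and $|r|_{(a_2)}\ge Q(\gamma/8)$. Assumption 3 bounds $Q(\gamma/8)$ below by a positive constant. Thus (1) holds for $n\ge CD$.

Proposition 1, item 3 and a bounded number of doublings now yield
$$\|\nabla F_S(\theta)\|\le\tfrac12C_1D\,|r|_{(2b)}\le\tfrac12C_1D\,Q(4b/N)\le C'D\,Q(D/n).\tag{S.2}$$

*Step 4: from the gradient to the minimizer.* Fix a unit vector $u$ and let $f(t)=F_S(\theta+tu)$. On $E_u$ we have $K^{-2}\le|u^\top x|\le K$. The set $S$ contains the base, and every term of $F_S$ is convex. Item 2 therefore gives
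$$f'(t)\ge f'(0)+\mu t\quad\text{for }0\le t\le K^{-2},\qquad\text{where }\mu=\lfloor\gamma N\rfloor/(2K^6).$$
Put $\delta=\|\nabla F_S(\theta)\|/\mu$. Then $\delta\le C_1KD/(2\mu)<K^{-2}$ for $n\ge CD$. Since $f'$ is nondecreasing, $f'(t)>0$ for all $t>\delta$.

This holds for every $u$. Hence minimizers exist, and all of them lie within $\delta$ of $\theta$. As $\mu$ is of order $n$, (S.2) gives the theorem. ∎

#### A.2.3 Proof of Corollary 1

Assumption 1 holds with $K=2$. All three assumptions become weaker as $K$ increases.

(I) Let $R=y-x^\top\theta$, so that $r=\operatorname{sign}(R)|R|^{p-1}$. The pair $(x,R)$ is centered and jointly Gaussian, with $\sigma^2\le\operatorname{Var}R\le2\sigma^2$. With $v=\theta-\theta^*$,
$$\operatorname{Cov}(x\mid R)=I_d-\frac{vv^\top}{\sigma^2+\|v\|^2}\succeq\tfrac12I_d .$$
It follows that $\mathbb P(R\in[1,2],\,u^\top x\in[1,2])$ is bounded below in terms of $\sigma$. This gives Assumption 2. It also follows that $\mathbb P(|u^\top x|\ge1/2\mid R)\ge0.4$. Finally, $Q(t)$ lies between constant multiples of $t^{p-1}$ on $(0,1/2]$. This gives Assumption 3 and the stated rate.

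(II) Let $V=y\,x^\top\theta$, so that $r=y/(1+e^V)$. The event $\{|x^\top\theta|\le4\|\theta\|,\ 1/2\le|u^\top x|\le4\}$ has probability at least $1/3$. On it, both $|r|$ and the conditional probability of $y=\operatorname{sign}(u^\top x)$ are at least $1/(1+e^{4\|\theta\|})$. Moreover, $\ell''$ is bounded below near $x^\top\theta$. This gives Assumption 2.

The density of $V$ is $2/(1+e^{-v})$ times the $N(0,\|\theta\|^2)$ density. It is log-concave, so its hazard rate $H$ is nondecreasing. Let $v_t$ be the upper $t$-quantile of $V$. Then $Q(t)=1/(1+e^{v_t})$, and for $2t\le1/2$,
$$\log\frac{Q(2t)}{Q(t)}\le v_t-v_{2t}\le\frac{\log2}{H(v_{1/2})}.$$

Choose $t_0\le1/2$ with $v_{t_0}\ge\|\theta\|$. Given a value of $|r|$ at most $Q(t_0)$, the component of $x$ along $\theta$ has modulus at least 1. The orthogonal component $x_\perp$ is an independent standard Gaussian. With probability at least $\mathbb P\{N(0,1)\ge1\}>1/7$, the term $u_\perp^\top x_\perp$ has modulus at least $\|u_\perp\|$ and the same sign as the rest of $u^\top x$. In that case $|u^\top x|\ge1$, which proves Assumption 3.

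The stated rate follows from $v_t=(1+o(1))\|\theta\|\sqrt{2\log(1/t)}$ as $t\to0$. ∎

### A.3 Mathematical Details of Section 4

**Proof of Theorem 2(I).** We choose $C_0$, $C_2$ and $C$ large, in that order. Write $y_ix_i=(h_i,\xi_i)$, where $\xi_i\sim N(0,I_{d-1})$ is independent of $h_i$. Then $g_i=(h_i,\xi_i)/(1+e^{sh_i})$. For $i\in G_j$,
$$A_jg_i=\alpha_i(\omega_i,\xi_i),\qquad \alpha_i=\frac{e^j}{1+e^{sh_i}}\in[\tfrac14,1],\qquad\omega_i=\frac{sh_i}j\in[1,2].$$

*Step 1: the shells exist.* Since $e^j/j\ge e^{j/2}$, we have $j_0=O(\log n)$. Thus $j_0<J$ when $s\ge C\log n$. Since $\kappa_{j+1}\le e\kappa_j$, either $\kappa_{j_0}\le eC_2b$, or $j_0=1$ and $\kappa_{j_0}=e\lambda s^2$.

Let $\phi$ be the standard normal density. For $j\le J$,
$$\mathbb E|G_j|\ge\frac{2n}s\phi(L)\ge\frac D2\sqrt{\frac n{sD}}\ge\frac{\sqrt C}2D,\qquad \mathbb E|G_1|\ge\frac n{3s}\ge\frac{C^3}3s^2 .$$
By the Chernoff bound, $|G_j|\ge b$ for all $j\le J$, and $|G_{j_0}|\ge8\kappa_{j_0}$. Each of these inequalities fails with probability at most $e^{-3D}$.

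Each member of $G_{j_0}$ adds between $1/8$ and 1 to the first coordinate of $\frac12\sum A_{j_0}g_i$. So $I_{j_0}$ exists, its size $N_0$ is at least $\kappa_{j_0}\ge C_2b$, and that coordinate exceeds $\kappa_{j_0}$ by at most 1.

*Step 2: the shells are well spread.* Condition on all the $h_i$, which fixes the shells. The sign argument of Section A.2.3 gives $\mathbb P(|u^\top A_jg_i|\ge1/4)\ge1/7$ for every unit $u$ and $i\in I_j$. Gaussian tail bounds and Lemma S.1 then give, for an absolute constant $C_1$, for all shells $I_j$, all $i\in I_j$ and all unit $u$,
$$\|A_jg_i\|\le M:=C_1\sqrt D,\qquad\Big\|\sum_{i\in I_j}\alpha_i\xi_i\Big\|\le C_1\sqrt{|I_j|D},\qquad\sum_{i\in I_j}|u^\top A_jg_i|\ge\frac{|I_j|}{56}.\tag{S.3}$$
The total failure probability of Steps 1 and 2 is at most $4ne^{-3D}\le e^{-D}$. Since $\|A_jA_{j-1}^{-1}\|\le e$, condition (1) holds once $C_0\ge56eC_1$.

*Step 3: the first program.* For $l\ge1$ we have $\|A_{j_0}A_{j_0+l}^{-1}\|\le(1+l)e^{-l}$, and these numbers sum to less than 2. For $j>j_0$, (S.3) gives $\|\sum_{i\in I_j}A_jg_i\|\le(2+C_1)b$. The initial weights therefore satisfy
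$$\|A_{j_0}\Delta(w)\|\le1+C_1\sqrt{N_0D}+(2+C_1)b\le\frac{N_0}{112}.$$
The last inequality holds for large $C_2$, because $D\le b\le N_0/C_2$.

By the third bound in (S.3), changing the weights on $I_{j_0}$ by at most $1/2$ each can cancel any value of $A_{j_0}\Delta(w)$ with norm at most $N_0/112$. The first program is thus feasible.

*Step 4: the error.* The function $F_S$ is $\lambda$-strongly convex, and $\|A_J^{-1}\|\le Le^{-J}\le Le^{2-sL}$. By Proposition 1,
$$\operatorname{err}(S)\le\lambda^{-1}\|\nabla F_S(\theta)\|\le\lambda^{-1}C_1DL\,e^{2-sL}\le e^{-sL/2}.$$
The last step uses $L\ge1$, $D\le n$ and $s\ge C\log n$. ∎

**Proof of Theorem 2(II).** By rotation invariance, the probability in question does not depend on $\theta^*$. We may therefore draw $\theta^*$ uniformly from the sphere, independently of $X$.

Each example is either omitted, kept with label $1$, or kept with label $-1$. Given $X$, every fit thus belongs to a list of at most $3^n$ vectors that does not depend on $\theta^*$. A spherical cap of angular radius $\delta\le1$ has normalized measure at most $(\sin\delta)^{d-1}\le\delta^{d-1}$. A union bound with $\delta=4^{-n/(d-1)}$ gives probability at most $(3/4)^n$. ∎

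### A.4 Mathematical Details of Section 5

#### A.4.1 Proof of Proposition 2

With probability at least $1-Ce^{-n/C}$, we have $\|X\|\le3\sqrt n$ and $\sum_i\varepsilon_i^2\le4n$. By Lemma S.1, we may also assume that for every unit $u$, at most $n/8$ examples have $|u^\top x_i|\le1/10$. Condition on such $x_i$ and $|\varepsilon_i|$. The sign vector of the noise is then uniform on $\{-1,1\}^n$.

For every sign vector $\zeta$, the sum $\sum_i\zeta_i|\varepsilon_i|x_i$ has norm at most $6n$. Cover the ball of radius $6n$ by at most $3^de^{n/16}$ balls of radius $a=6ne^{-n/(16d)}$. Assign each $\zeta$ to a ball containing its sum.

Call $\zeta$ *isolated* if all sign vectors assigned to the same ball are within Hamming distance $n/4$ of it. By Hoeffding's inequality, each ball receives at most $2^ne^{-n/8}$ isolated vectors. The true sign vector is therefore isolated with probability at most $3^de^{-n/16}$.

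Otherwise, some sign vector assigned to the same ball differs from it on a set $S$ with $|S|>n/4$. The two sums differ by $2\sum_{i\in S}\varepsilon_ix_i$, so $\|\nabla F_S(\theta)\|\le a$. Also $\sum_{i\in S}x_ix_i^\top\succeq(n/800)I_d$. Hence $\operatorname{err}(S)\le800a/n$. ∎

#### A.4.2 Proof of Theorem 3

Rotate so that $\theta$ is a positive multiple of $e_1$, and write $\delta=d^{1/2-\eta}\tau/n$. Suppose that a teacher attains $\operatorname{err}(S)\le\delta$ with probability at least $\pi_0>0$ for infinitely many $d$.

Set $k=\lceil d^{\eta/2}\rceil$ and $B=4n\sqrt k$, and choose a prime $q\in[kB,2kB]$. All of $d,n,B,q$ are polynomially bounded in $k$. Given $W\in\mathbb Z_q^{k\times n}$ with columns $W_i\in\{0,\dots,q-1\}^k$, we build a training sample and use the teacher to solve SIS.

*Step 1: the sample.*

1. Draw all pairs $(x_{i1},y_i)$ from their true law, and compute the $r_i$ and $\tau$. Let $\mathcal R$ index the $\lceil d/4\rceil-1$ smallest absolute residuals, and put $\rho=\tau/\sqrt{\log n}$.
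2. For $i\in\mathcal R$, draw the other coordinates of $x_i$ as independent standard Gaussians.
3. Let $\mathcal H$ be the orthogonal complement of $e_1$ and $\{x_i:i\in\mathcal R\}$. Its dimension is at least $d/2$. Draw $U\in\mathbb R^{d\times k}$ whose columns form a uniformly random orthonormal frame in $\mathcal H$.
4. For $i\notin\mathcal R$, draw $\zeta_i$ uniformly from $[0,1)^k$. Then draw $v_i$ from the coset $(W_i+\zeta_i)/q+\mathbb Z^k$, with probabilities proportional to the $N(0,(r_i/\rho)^2I_k)$ density.
5. For $i\notin\mathcal R$, set $x_i=x_{i1}e_1+(\rho/r_i)Uv_i+x_i'$. Here $x_i'$ is an independent standard Gaussian on the orthogonal complement of $e_1$ and the columns of $U$.

The discrete Gaussian in item 4 can be sampled coordinatewise in polynomial time with negligible error (Gentry, Peikert and Vaikuntanathan, 2008). We run the teacher on this sample.

*Step 2: the sample has almost the right law.* The point $(W_i+\zeta_i)/q$ is uniform on $[0,1)^k$. Let $\phi_\omega$ be the $N(0,\omega^2)$ density, where $\omega=|r_i|/\rho\ge\sqrt{\log n}$. Given items 1–3, the coordinates of the $v_i$ are independent, with densities $\phi_\omega(t)/\sum_{l\in\mathbb Z}\phi_\omega(t+l)$. Poisson summation gives
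$$\Big|\sum_{l\in\mathbb Z}\phi_\omega(t+l)-1\Big|\le2\sum_{l\ge1}e^{-2\pi^2\omega^2l^2}\le3n^{-19}.$$
There are at most $n^2$ coordinates. The experiment is therefore within total variation distance $o(1)$ of an *ideal experiment* in which $v_i\sim N(0,(r_i/\rho)^2I_k)$ exactly.

In the ideal experiment, given items 1–3, the vectors $x_i-x_{i1}e_1$ for $i\notin\mathcal R$ are independent standard Gaussians on $e_1^\perp$. This law does not involve $U$. By (a), the sample has exactly the law that the teacher expects. Moreover, $U$ remains a uniform frame in $\mathcal H$ given the sample and the teacher's output. Steps 3 and 4 take place in the ideal experiment.

*Step 3: a successful set is not contained in $\mathcal R$.* With probability $1-o(1)$, condition (c) and the following standard Gaussian bounds hold:

- $\|X\|\le3\sqrt n$, $\max_i\|x_i\|\le2\sqrt d$, and $\max_i|x_{i1}|\le2\sqrt{\log n}$.
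- The matrix with columns $x_i-x_{i1}e_1$, $i\in\mathcal R$, has least singular value at least $\sqrt d/4$.

Work on this event, and suppose that $\operatorname{err}(S)\le\delta$. Note that $\delta\le Kd^{-1/2-\eta}$.

Assume that $S\subseteq\mathcal R$. If $\lambda=0$, then $F_S$ is constant along some direction, so $\operatorname{err}(S)=\infty$. If $\lambda>0$, the minimizer has the form $\beta=\sum_{i\in\mathcal R}c_ix_i$. Then $|\beta_1|\le\|c\|\sqrt{d\log n}$ and $\|\beta-\beta_1e_1\|\ge\|c\|\sqrt d/4$. This forces
$$1/K-\delta\le|\beta_1|\le4\delta\sqrt{\log n},$$
which is false for large $d$. Hence $S'=S\setminus\mathcal R$ is nonempty.

*Step 4: a successful set has a short sum.* For large $d$ we have $\delta\max_i\|x_i\|\le1$. By (c), the Hessian of $F_S$ has norm at most $9n(\log n)^K+\lambda$ on the segment from $\theta$ to a minimizer. Thus
$$\|\nabla F_S(\theta)\|\le10n(\log n)^K\delta .$$
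Given the sample and $S$,
$$\mathbb E\|U^\top\nabla F_S(\theta)\|^2\le\frac{2k}d\|\nabla F_S(\theta)\|^2 .$$
The columns of $U$ are orthogonal to $\theta$ and to $x_i$ for $i\in\mathcal R$. Therefore $U^\top\nabla F_S(\theta)=-\rho\sum_{i\in S'}v_i$. By Markov's inequality, with conditional probability at least $1/2$,
$$\Big\|\sum_{i\in S'}v_i\Big\|\le20\sqrt k\,d^{-\eta}(\log n)^{K+1/2}\le\frac1{4k}.\tag{S.4}$$
The last inequality holds for large $d$, because $k^{3/2}=O(d^{3\eta/4})$ and $\log n\le K\log d$.

*Step 5: the SIS solution.* By Step 2, in the real experiment $S'$ is nonempty and (S.4) holds with probability at least $\pi_0/2-o(1)$. Let $z$ be the indicator of $S'$, and put
$$z'=\sum_{i\in S'}(qv_i-\zeta_i).$$
Each summand is an integer vector congruent to $W_i$ modulo $q$, so $Wz\equiv z'\pmod q$. Also $z\ne0$, and
$$\|(z,z')\|\le\sqrt n+\frac q{4k}+n\sqrt k\le\frac B4+\frac B2+\frac B4=B .$$
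This succeeds with constant probability for infinitely many $k$, contradicting Assumption 4. ∎

#### A.4.3 Proofs of Corollaries 2 and 3

**Proof of Corollary 2.** We may assume $\eta<1/2$. Conditions (a) and (b) of Theorem 3 are immediate. For the logistic loss, $\ell''\le1/4$. For the $\ell_p$ loss, $\ell''(a,y_i)\le(p-1)(1+|\varepsilon_i|)^{p-2}$ on the relevant interval, and $\max_i|\varepsilon_i|=O(\sqrt{\log n})$ with probability tending to one.

The Chernoff argument of Section A.2.2 gives $Q(d/(8n))\le\tau\le Q(d/n)$ with probability tending to one. Together these bounds prove (c), after enlarging $K$. By the doubling condition, $\tau\ge K^{-3}Q(d/n)$. Now apply Theorem 3 with $\eta/2$ in place of $\eta$. ∎

**Proof of Corollary 3.** (I) Process the stream in batches of size $m_0=\lceil d^{3/4}T^{1/4}\rceil$, discarding a few initial examples so that the last batch ends at time $T$. While a batch arrives, keep all of it, together with the subset chosen from the previous batch. This needs a window of $2m_0$.

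Since examples are time-stamped, the subset kept from a batch can represent any string of $m_0$ bits. Up to the last batch, use this string to hold the running sum of $y_ix_i$. Round each coordinate to a multiple of $1/T$ and clip it at $\pm T^2$. This takes $O(d\log T)\le m_0$ bits, and clipping occurs with probability $o(1)$.

Let $\theta$ be the resulting average over all batches but the last. Rounding changes it by at most $\sqrt d/T$. We have $\mathbb E(yx)=\theta^*$ and $\mathbb E\|yx-\theta^*\|^2\le3d$. Hence $\|\theta-\theta^*\|\le10\sqrt{d/T}\le1$ with probability at least $0.9$, for large $d$.

The last batch is independent of $\theta$. Apply the teacher of Corollary 1(I) to it, with $p=2$ and $\lambda=0$. With probability $1-o(1)$, the least squares fit of the retained set is within $C(D/m_0)^2=O(\sqrt{d/T})$ of $\theta$.

(II) We may assume $\eta<1/4$ and $m=\lfloor d^{1/2-\eta}T^{1/4}\rfloor$, since a longer window only helps. Then $m/d\to\infty$.

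A proper algorithm yields a polynomial-time teacher for $\theta^*=e_1$, $p=2$, $\lambda=0$ and $n=m$. This teacher simulates the first $T-m$ examples, appends its own sample, and returns the final state. By Corollary 2, with probability tending to one its error exceeds a constant multiple of
$$d^{3/2-\eta}/m^2\ \ge\ d^{\eta}\sqrt{d/T}.$$
So the algorithm does not achieve the goal. ∎
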